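# A characterization of smoothing-free divergence estimators for bounded densities, with one integral or many

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimum divergence estimation in continuous models usually begins with a nonparametric density estimate. Jana and Basu (2019) showed, under differentiability and convexity conditions, that a single-integral divergence whose cross term is linear in the true density is a Bregman divergence. They left open whether divergences of another form can avoid smoothing. We study this question for densities on a $d$-dimensional cube that are bounded away from zero and infinity. Call a divergence smoothing-free if some procedure selects the closer of any two given densities with vanishing regret, uniformly over true densities with given bounds. We prove, with no assumption on the integrand, that a single-integral divergence is smoothing-free if and only if it is a Bregman divergence. We then characterize the smoothing-free divergences among all continuous functionals of the joint distribution of the two density values, subject to a nondegeneracy condition. For finitely many integrals, they order models as a function of ordinary expectations does. Finally, over Hölder classes of order $\beta<d/4$, every non-Bregman single-integral divergence with continuous integrand has minimax regret at least of order $n^{-4\beta/(4\beta+d)}$ for some pair of candidates. For smooth integrands this rate is exact, and under positive curvature a corresponding dichotomy holds in each regular parametric model.**

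***Index Terms*—Bregman divergence, Characterization, Minimax rate, Non-kernel divergence, Relative fit.**

## I. Introduction

Fitting a model by minimizing a divergence from the data is an old idea in statistics. Since the work of Beran (1977) and Lindsay (1994), it has been a standard way of combining efficiency with robustness. In continuous models it has a cost. To minimize the Hellinger distance between the true density $g$ and a model density $f_\theta$, one has to estimate $\int\sqrt{gf_\theta}$, which is normally done by smoothing the data. The Kullback–Leibler divergence and the density power divergences of Basu et al. (1998) escape this step. Their cross terms have the form $\int N(f_\theta)g$ and can be replaced by sample means. Such divergences are called non-kernel, or decomposable (Broniatowski et al., 2012).

Jana and Basu (2019) considered divergences of the form

$$\int\big[B_1(g)-B_2(f)-(g-f)B_3(f)\big]\,dx. \tag{1}$$

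They proved that if $B_1$ is strictly convex and differentiable, then (1) is the Bregman divergence generated by $B_1$. They also pointed out two limits of this result. First, linearity of the cross term is part of their definition, and their Remark 1 asks whether a divergence without it could be handled by some other method that avoids density estimation. Second, as their Remark 3 notes, divergences built from several integrals are excluded. An example is the logarithmic density power divergence of Jones et al. (2001).

Work on divergences with several integrals has also prescribed a linear cross term. This includes the Hölder divergences of Kanamori and Fujisawa (2014), the logarithmic and functional families characterized by Ray et al. (2021, 2023), and the norm-based family of Kobayashi (2025). Other characterizations of Bregman divergences start from exact identities for means (Banerjee et al., 2005; Chodrow, 2025). These results do not say what an arbitrary statistical procedure can achieve.

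That question has been studied for particular divergences through the problem of deciding which of two candidates is closer to the truth. Bousquet et al. (2019) showed that in total variation a factor of three is unavoidable. Park et al. (2023) developed exact and approximate tests of relative fit, and Gao et al. (2025) compared models through the cancellation that occurs for the Kullback–Leibler divergence. Aiyer et al. (2026) formulated a general notion of evaluability. We take a version of their strong evaluability, restricted to bounded densities, as the meaning of "without smoothing", and call it the smoothing-free property.

For densities on a cube that are bounded away from zero and infinity, we prove the following.

1) A single-integral divergence with an arbitrary integrand is smoothing-free if and only if it is a Bregman divergence (Theorem 1). The form (1) and strict convexity become conclusions, and differentiability is not needed.

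2) Suppose that a divergence depends continuously on the joint distribution of the values of $g$ and $f$, and has no plateau in the sense of Section II. It is smoothing-free if and only if it orders models as an explicit criterion does, one that depends on the true distribution only through the law of $f(X)$ (Theorem 2).

3) For a single integral with continuous integrand, the minimax regret over Hölder classes of order $\beta<d/4$ has a gap. It is $O(n^{-1/2})$ for Bregman divergences, and otherwise at least of order $n^{-4\beta/(4\beta+d)}$ for some pair of candidates. The latter rate is attained for smooth integrands (Theorem 3).

4) For a smooth integrand with positive curvature on the diagonal, the gap appears within any one regular parametric model. Either the divergence has the same minimizers as a Bregman divergence, or its minimizer has minimax rate exactly $n^{-4\beta/(4\beta+d)}$ on such classes near the model (Theorem 4).

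The exponent is the familiar one for integral functionals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996; Tchetgen et al., 2008), including values of divergences (Krishnamurthy et al., 2014). Lemmas 3 and 4 below are versions of results from that literature, proved here in the form we need. The value of a divergence is hard to estimate even in the Bregman case. Theorems 3 and 4 determine when this difficulty passes to the minimizer.

## II. General form of smoothing-free divergence measures

Let $\mathcal X=[0,1]^d$, and let $U$ be uniform on $\mathcal X$. For $K>1$, let $\mathcal P_K$ be the set of densities on $\mathcal X$ with values in $[1/K,K]$. Put $\mathcal P=\bigcup_K\mathcal P_K$, and let $\mathcal S$ consist of the members of $\mathcal P$ that take finitely many values. A *divergence* on $\mathcal C\in\{\mathcal S,\mathcal P\}$ is a function $D:\mathcal C^2\to[0,\infty)$ that vanishes exactly when its arguments agree almost everywhere.

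We call $D$ *density-based* if $D(g,f)$ depends only on the law of $(g(U),f(U))$. The main examples are

$$D(g,f)=\Psi\Big(\int A(g(x),f(x))\,dx\Big),\qquad A:(0,\infty)^2\to\mathbb R^k. \tag{2}$$

A *single-integral* divergence is the case in which $k=1$ and $\Psi$ is the identity. On $\mathcal S$ the integral is a finite sum, so $A$ need not even be measurable.

A *level variable* is a random variable with mean one and values in a compact subset of $(0,\infty)$. When $\mathcal C=\mathcal S$ we require it to take finitely many values. Every pair $(S,T)$ of level variables has the law of some $(g(U),f(U))$, and we write $D[S,T]=D(g,f)$.

Let $X_1,\dots,X_n$ be an i.i.d. sample from a distribution $G$ with density $g$. For candidates $f_0,f_1$ and a class $\mathcal G$ of true densities, the minimax regret is

$$R_n(\mathcal G;f_0,f_1)=\inf_{\hat f}\ \sup_{g\in\mathcal G}\ \mathbb E_g\Big[D(g,\hat f)-\min_{i}D(g,f_i)\Big].$$

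The infimum is over all rules, possibly randomized, that select $\hat f\in\{f_0,f_1\}$ from the sample.

**Definition.** A divergence on $\mathcal C$ is *smoothing-free* if $R_n(\mathcal C\cap\mathcal P_K;f_0,f_1)\to0$ for all $K>1$ and all $f_0,f_1\in\mathcal C$.

*Remark 1.* The definition asks only that the minimum divergence problem be solvable for models with two elements, with a guarantee that does not depend on the smoothness of $g$. The rule may depend on $K,f_0,f_1$, and it may use kernels, spacings or any other device. Uniformity is essential. For a continuous integrand, a truncated histogram gives consistency at each fixed $g$, whatever the divergence.

Write $\Delta(g)=D(g,f_0)-D(g,f_1)$. Suppose two priors on $\mathcal G$ are carried by $\{\Delta\ge\delta\}$ and $\{\Delta\le-\delta\}$, and let $P_+,P_-$ be the resulting laws of the sample. The two error probabilities of any rule sum to at least $1-\mathrm{TV}(P_+,P_-)$, so

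$$R_n(\mathcal G;f_0,f_1)\ge\tfrac{\delta}{2}\big(1-\mathrm{TV}(P_+,P_-)\big). \tag{3}$$

The following lemma uses a birthday argument of the kind applied by Bousquet et al. (2019) to total variation.

**Lemma 1.** *Let $D$ be density-based and smoothing-free. Let $S,S',T_0,T_1$ be level variables with $\mathbb E[S-S'\mid T_0,T_1]=0$. If $D[S,T_0]<D[S,T_1]$, then $D[S',T_0]\le D[S',T_1]$.*

*Proof.* Up to null sets, $\mathcal X$ is isomorphic as a measure space to $[0,1)^2$. Such an isomorphism changes neither $D$ nor $R_n$, so we work on the square, with coordinates $(x,v)$.

Choose functions $f_0,f_1$ of $x$ alone with the joint law of $(T_0,T_1)$. Let $\gamma(x,\cdot)$ be the quantile function of $S$ given $(T_0,T_1)=(f_0(x),f_1(x))$, and define $\gamma'$ in the same way from $S'$. By hypothesis, $\gamma(x,\cdot)$ and $\gamma'(x,\cdot)$ have the same integral $\bar g(x)$ for almost every $x$.

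For $\xi\in[0,1)^m$ define

$$g_\xi(x,v)=\gamma\big(x,(mv+\xi_j)\bmod 1\big),\qquad \tfrac{j-1}{m}\le v<\tfrac jm .$$

For every $\xi$, the triple $(g_\xi,f_0,f_1)$ has the law of $(S,T_0,T_1)$, and each of the $m$ strips has probability $1/m$ under $g_\xi$. Hence the observations fall in distinct strips with probability at least $1-n^2/(2m)$. Give $\xi$ the uniform prior. On the event of distinct strips, independence of the $\xi_j$ shows that the mixture density of the sample is $\prod_i\bar g(x_i)$.

The same statements hold for $\gamma'$. The two mixtures are therefore within $n^2/(2m)$ in total variation. All the densities involved lie in $\mathcal C\cap\mathcal P_K$ for one $K$ that does not depend on $m$.

If the conclusion failed, $\Delta$ would equal a negative constant under the first prior and a positive constant under the second. Letting $m\to\infty$ in (3) would give a positive lower bound for $R_n$ that is independent of $n$, a contradiction. ∎

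For divergences with more than one integral we need two conditions and one construction. A density-based divergence on $\mathcal P$ is *continuous* if, for each $K$, $D[S,T]$ is weakly continuous as a function of the law of $(S,T)$ on $[1/K,K]^2$.

Given $(S,T)$, let $T^\tau$ equal $S$ with probability $\tau$ and $T$ otherwise, according to an independent coin. We say that $D$ has *no plateau* if, whenever $P(S\ne T)>0$, the function $\tau\mapsto D[S,T^\tau]$ is not constant on any interval $[0,\tau_0]$ with $\tau_0>0$.

*Remark 2.* Both conditions hold for (2) if $A$ is continuous and $\Psi$ is real analytic on an open set containing the values of the integral. Indeed,

$$D[S,T^\tau]=\Psi\big((1-\tau)\,\mathbb EA(S,T)+\tau\,\mathbb EA(S,S)\big)$$

is analytic in $\tau$, positive at $0$ and zero at $1$. This covers the usual constructions from logarithms, powers and ratios of positive integrals.

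For $S$ with values in $[1/K,K]$, let $\hat S$ be its *random rounding*. Given all the other variables, $\hat S=K$ with probability $(S-1/K)/(K-1/K)$, and $\hat S=1/K$ otherwise. The conditional mean of $\hat S$ is $S$. For $g\in\mathcal P_K$ and $f\in\mathcal P$, define the *chord criterion*

$$\bar D_K(g,f)=D[\hat S,T],\qquad (S,T)=(g(U),f(U)).$$

If $X\sim G$, then for every Borel set $E$,

$$P(\hat S=K,\ T\in E)=\frac{P(f(X)\in E)-P(f(U)\in E)/K}{K-1/K}. \tag{4}$$

Thus $\bar D_K(g,f)$ depends only on the laws of $f(X)$ and $f(U)$. For (2), the construction replaces $A(\cdot,t)$ by its chord:

$$\bar D_K(g,f)=\Psi\Big(\int N(f)\,dG+\int M(f)\,dx\Big), \tag{5}$$

where

$$N(t)=\frac{A(K,t)-A(1/K,t)}{K-1/K},\qquad M(t)=A(1/K,t)-\frac{N(t)}K .$$

## III. Bregman divergence

Let $B$ be strictly convex on $(0,\infty)$, and let $b(t)$ be a subgradient of $B$ at $t$. The associated Bregman divergence is

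$$D_B(g,f)=\int\big[B(g)-B(f)-(g-f)\,b(f)\big]\,dx .$$

Its integrand is positive wherever $g\neq f$, so it is a divergence. The function $b$ is monotone, and hence bounded on compact sets.

Multiples of $s-1$ and $t-1$ can be added to an integrand without changing the divergence. We therefore call $\int A(g,f)$ a *Bregman divergence* if, for such a pair $(B,b)$ and constants $c_1,c_2$,

$$A(s,t)=B(s)-B(t)-(s-t)b(t)+c_1(s-1)+c_2(t-1)\qquad(s,t>0). \tag{6}$$

The next lemma is the theorem of Jana and Basu with its regularity assumptions removed. Its proof combines their step-density perturbation with the supporting line argument for proper scoring rules (Savage, 1971).

**Lemma 2.** *A single-integral divergence on $\mathcal S$ is a Bregman divergence if and only if $s\mapsto A(s,t)-A(s,t')$ is affine for all $t,t'>0$.*

*Proof.* Necessity is clear from (6). For sufficiency, we first normalize $A$.

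The uniform density gives $A(1,1)=0$. If $f$ takes two values $t<1<t'$, then $D(f,f)=0$ gives $A(t,t)/(t-1)=A(t',t')/(t'-1)$. So $A(t,t)$ is a multiple of $t-1$. After subtracting this multiple we have $A(t,t)=0$.

Let $s<t$ and $s'>t'$. Take $(g,f)=(s,t)$ on a set of measure $\epsilon/(t-s)$, and $(g,f)=(s',t')$ on a disjoint set of measure $\epsilon/(s'-t')$. The two functions have equal mass on the union. For small $\epsilon$, a common positive constant on the remaining set makes both of them densities. Now $D(g,f)\ge0$ gives

$$\frac{A(s,t)}{s-t}\le\frac{A(s',t')}{s'-t'}.$$

Choose $\kappa$ between the supremum of the left side and the infimum of the right side. After subtracting $\kappa(s-t)$ we have $A\ge0$ and $A(t,t)=0$.

Put $B(s)=A(s,1)$. The function $A(s,t)-B(s)$ is affine in $s$ and equals $-B(t)$ at $s=t$. Hence $A(s,t)=B(s)-B(t)-(s-t)b(t)$ for some $b(t)$. Since $A\ge0$, the function $B$ has a supporting line of slope $b(t)$ at every $t$, and is therefore convex.

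If $B$ were affine on an open interval $I$, then $A$ would vanish on $I\times I$. Take a member of $\mathcal S$ that has two different values in $I$ on small sets of equal measure, and exchange these values. The two densities would be distinct and at divergence zero. So $B$ is strictly convex. ∎

## IV. Results

We begin with a single integral, where the linear cross term assumed in (1) turns out to be forced.

**Theorem 1.** *Let $A:(0,\infty)^2\to\mathbb R$ be any function such that $D(g,f)=\int A(g,f)$ is a divergence on $\mathcal S$. Then $D$ is smoothing-free if and only if it is a Bregman divergence. In that case $R_n(\mathcal P;f_0,f_1)=O(n^{-1/2})$ for all $f_0,f_1\in\mathcal P$.*

*Proof.* For a Bregman divergence, $\Delta(g)$ equals $\int[b(f_1)-b(f_0)]\,dG$ plus a known constant. The integrand is bounded, so a sample mean gives an estimate $\hat\Delta$ with expected error $O(n^{-1/2})$, uniformly in $g$. Selecting by the sign of $\hat\Delta$ incurs regret at most $|\hat\Delta-\Delta(g)|$.

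Conversely, let $D$ be smoothing-free. Fix $t,t'>0$ and put $\phi(s)=A(s,t)-A(s,t')$. For $s_1,s_2>0$ and $0<q<1$, put

$$s_0=qs_1+(1-q)s_2,\qquad \delta=q\phi(s_1)+(1-q)\phi(s_2)-\phi(s_0).$$

Take disjoint events $E_1,E_2$, each of small probability $\epsilon$. Let $Z$ be independent of them, equal to $s_1$ with probability $q$ and to $s_2$ otherwise. Define level variables by

$$(S,S',T_0,T_1)=\begin{cases}(Z,\ s_0,\ t,\ t')&\text{on }E_1,\\ (s_0,\ Z,\ t',\ t)&\text{on }E_2,\\ (a,\ a,\ a',\ a')&\text{elsewhere,}\end{cases} \tag{7}$$

where the positive constants $a,a'$ make all the means equal to one. Then $\mathbb E[S-S'\mid T_0,T_1]=0$, while

$$D[S,T_0]-D[S,T_1]=\epsilon\delta,\qquad D[S',T_0]-D[S',T_1]=-\epsilon\delta .$$

Lemma 1 gives $\delta=0$. As $s_1,s_2,q$ were arbitrary, $\phi$ is affine, and Lemma 2 applies. ∎

This contains the characterization of Jana and Basu. A divergence of the form (1), restricted to $\mathcal S$, is smoothing-free by the sample mean argument, so (6) holds. They also allow uniform densities on intervals of any length, which forces $A(t,t)=0$, that is, $B_1=B_2$ and $c_2=-c_1$. Then (6) shows that $B_1$ is strictly convex and that $B_3+c_1$ is a subgradient of $B_1$.

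We now drop the restriction to a single integral. Two real functions *order* a set in the same way if a strict inequality between two of its points holds for one function exactly when it holds for the other.

**Theorem 2.** *Let $D$ be a continuous density-based divergence on $\mathcal P$ with no plateau. The following are equivalent.*

*(i) $D$ is smoothing-free.*

*(ii) For each $K$ there is a criterion $\Gamma_K(g,f)$, depending only on the laws of $f(X)$ and $f(U)$ with $X\sim G$, such that $\Gamma_K(g,\cdot)$ and $D(g,\cdot)$ order $\mathcal P$ in the same way for every $g\in\mathcal P_K$.*

*(iii) For each $K$ and every $g\in\mathcal P_K$, the chord criterion $\bar D_K(g,\cdot)$ and $D(g,\cdot)$ order $\mathcal P$ in the same way.*

*In particular, if such a divergence has the form (2) and is smoothing-free, then for $g\in\mathcal P_K$ its minimizers over any model in $\mathcal P$ are those of (5).*

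*Proof.* That (iii) implies (ii) follows from (4).

*(i) implies (iii).* We show that the conclusion of Lemma 1 holds with strict inequality:

$$\mathbb E[S-S'\mid T_0,T_1]=0\ \text{ and }\ D[S,T_0]<D[S,T_1]\ \Longrightarrow\ D[S',T_0]<D[S',T_1]. \tag{8}$$

Applying (8) to $g(U)$ and its random rounding, in both orders, then gives (iii).

Suppose (8) fails. By Lemma 1, $D[S',T_0]=D[S',T_1]$. Call this value $\rho$. Let $T$ equal $T_0$ or $T_1$ according to an independent coin. By continuity, the bias of the coin can be chosen so that

$$D[S,T_0]<D[S,T]<D[S,T_1].$$

Toss a second independent coin, with probability $\tau$ of heads. Put $(S^\tau,T^\tau)=(S',S')$ on heads and $(S^\tau,T^\tau)=(S,T)$ on tails. By continuity, for all small $\tau\ge0$,

$$D[S^\tau,T_0]<D[S^\tau,T^\tau]<D[S^\tau,T_1].$$

For every bounded Borel function $h$,

$$\mathbb E\big[(S^\tau-S')\,h(T_0,T_1,T^\tau)\big]=(1-\tau)\,\mathbb E\big[(S-S')\,h(T_0,T_1,T)\big]=0,$$

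because $T$ is a function of $(T_0,T_1)$ and an independent coin. We may therefore apply Lemma 1 to $S^\tau$ and $S'$, with each of the pairs $(T_0,T^\tau)$ and $(T^\tau,T_1)$. This yields

$$\rho=D[S',T_0]\le D[S',T^\tau]\le D[S',T_1]=\rho$$

for all small $\tau\ge0$. Since $D$ has no plateau, $T=S'$ almost surely. Then $\rho=0$, so $T_0=S'=T_1$ almost surely. This contradicts $D[S,T_0]<D[S,T_1]$.

*(ii) implies (i).* Fix $K,f_0,f_1$. Let $\mathcal N$ be the set of laws $\nu$ of triples $(S,T_0,T_1)$ in which $S$ is a level variable with values in $[1/K,K]$ and $(T_0,T_1)$ has the law of $(f_0(U),f_1(U))$. This set is weakly compact, and $\Delta(\nu)=D[S,T_0]-D[S,T_1]$ is continuous on it.

Define $\Lambda_\nu(E)=\mathbb E[S\,1_E(T_0,T_1)]$. This is a probability measure on a fixed compact square, and it depends continuously on $\nu$. When $\nu$ is realized by densities $(g,f_0,f_1)$, it is the law of $(f_0(X),f_1(X))$. Every $\nu\in\mathcal N$ is realized by some triple of densities. Hence (ii) implies that $\Lambda_\nu$ determines the sign of $\Delta(\nu)$.

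For $\epsilon>0$, the compact sets $\{\Lambda_\nu:\Delta(\nu)\ge\epsilon\}$ and $\{\Lambda_\nu:\Delta(\nu)\le-\epsilon\}$ are therefore disjoint. If one is empty, a constant rule has regret at most $\epsilon$. Otherwise they are at positive distance in the bounded Lipschitz metric. Select $f_1$ if the empirical law of the pairs $(f_0(X_i),f_1(X_i))$ is closer to the first set, and select $f_0$ otherwise.

On a compact square the empirical law converges in this metric in probability, uniformly over the sampled law. This follows from Chebyshev's inequality applied to a finite net of Lipschitz functions. So the probability of error tends to zero uniformly on $\{|\Delta|\ge\epsilon\}$. As $\Delta$ is bounded, $\limsup_nR_n\le\epsilon$. ∎

The densities in Lemma 1 oscillate rapidly, so it is natural to ask how much smoothness of $g$ helps. For $\beta>0$ put $\ell=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,K,L)$ consist of those $g\in\mathcal P_K$ whose derivatives up to order $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$. Write

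$$r_n=n^{-4\beta/(4\beta+d)} .$$

Below, $c$ and $C$ denote positive constants that do not depend on $n$.

**Lemma 3.** *Let $g_0$ be a $C^\infty$ density with values in $(1/K,K)$, and let $Q\subset\mathcal X$ be a cube. There are $L,c>0$ and, for large $n$, a random function $u$ supported in $Q$ with the following properties. Uniformly over its realizations,*

$$g_0+u\in\mathcal H(\beta,K,L),\qquad \|u\|_\infty\to0,\qquad \int u^2\ge cr_n,\qquad \int wu=o(r_n)$$

*for each fixed $w\in C^\infty(\mathcal X)$. Moreover, the mixture law of a sample from $g_0+u$ is within $1/4$ in total variation of the law of a sample from $g_0$.*

*Proof.* Fix an integer $k>\beta$ and a nonzero $\chi\in C_c^\infty((0,1)^d)$, and put $\psi=\partial_1^k\chi$. Divide $Q$ into $l^d$ equal cubes, and let $\psi_j$ be $\psi$ translated and dilated onto the $j$th cube. Put $u=l^{-\beta}\sum_j\xi_j\psi_j$, with independent uniform signs $\xi_j$.

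Then $\int u=0$, $\|u\|_\infty=O(l^{-\beta})$ and $\int u^2=cl^{-2\beta}$. The Hölder norm of $u$ of order $\beta$ is bounded independently of $l$. Integrating by parts $k$ times gives $\int wu=O(l^{-\beta-k})$.

Let $a_j=l^{-2\beta}\int\psi_j^2/g_0\le Cl^{-2\beta-d}$, and let $\xi'$ be an independent copy of $\xi$. The second moment of the mixture likelihood ratio is

$$\mathbb E\Big(1+\sum_j\xi_j\xi_j'a_j\Big)^n\le\prod_j\cosh(na_j)\le\exp\big(Cn^2l^{-4\beta-d}\big).$$

Take $l=\lceil C'n^{2/(4\beta+d)}\rceil$, with $C'$ so large that this is at most $5/4$. The total variation distance is then at most $1/4$, and $l^{-2\beta}\asymp r_n$. ∎

**Lemma 4.** *Let $0<\beta\le d/4$. Let $\varphi(s,x)$ be Borel and $C^4$ in $s\in\mathbb R$, with $|\partial_s^j\varphi|\le1$ for $0\le j\le4$. Then $I(g)=\int\varphi(g(x),x)\,dx$ has an estimator with $\mathbb E_g|\hat I-I(g)|\le Cr_n$ on $\mathcal H(\beta,K,L)$, where $C$ depends only on $\beta,d,K,L$.*

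*Proof.* We may take $n$ large. After changing constants, we may also assume that we have four independent samples of size $n$, with empirical measures $G_0,\dots,G_3$.

For $m$ a power of $2^d$, divide $\mathcal X$ into $m$ equal cubes. Let $\Pi_m$ be the orthogonal projection onto functions that are polynomials of degree at most $\ell$ on each cube. These spaces are nested. The kernel $\Pi_m(x,y)$ is bounded by $Cm$ and vanishes unless $x$ and $y$ lie in the same cube. Hence $\Pi_m$ is uniformly bounded on $L^1$ and $L^\infty$, and $\|g-\Pi_mg\|_\infty\le Cm^{-\beta/d}$. Choose

$$m_1\asymp n^{d/(2\beta+d)},\qquad m_2\asymp n^{2d/(4\beta+d)},\qquad m_3\asymp\sqrt{nm_2}.$$

Put $\hat g(x)=\int\Pi_{m_1}(x,y)\,dG_0(y)$ and $u=g-\hat g$. The fourth moment formula for a sample mean gives

$$\mathbb E\,u(x)^4\le C\big(m_1^{-4\beta/d}+(m_1/n)^2\big)\le Cm_1^{-4\beta/d}\le Cr_n. \tag{9}$$

By Chernoff's bound, some cube has $G_0$-mass above $2K/m_1$ with probability at most $m_1e^{-cn/m_1}=o(r_n)$. On that event set $\hat I=0$. Off it, $\|u\|_\infty\le C$.

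Put $w_j(x)=\partial_s^j\varphi(\hat g(x),x)/j!$. By Taylor's formula and (9), it suffices to estimate $\sum_{j=0}^3\int w_ju^j$. For $j=2,3$ let $v_j=\Pi_{m_j}u=\Pi_{m_j}g-\hat g$, so that $|u-v_j|\le Cm_j^{-\beta/d}$. We use the identities

$$u^2=(2uv_2-v_2^2)+(u-v_2)^2,$$

$$u^3=(3uv_3^2-2v_3^3)+(u-v_3)^2(u+2v_3).$$

Dropping the last term of the first identity costs at most $Cm_2^{-2\beta/d}\le Cr_n$. By (9), dropping the last term of the second costs at most $C(m_3^2m_1)^{-\beta/d}$ in expectation. This is also at most $Cr_n$, because $nm_1\ge cm_2$.

Each remaining monomial has at most three factors, of which at most one is $u$. Replace $u\,dx$ by $dG_i-\hat g\,dx$, and $v_j$ by $\int\Pi_{m_j}(\cdot,y)\,dG_i(y)-\hat g$, using a different $i\in\{1,2,3\}$ for each factor. This defines $\hat I$.

Condition on $G_0$ and multiply out. The error of the replacement is a bounded number of terms

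$$\int H\,d(G_{i_1}-G)\cdots d(G_{i_q}-G)$$

with distinct indices. Here either $1\le q\le2$ and $m=m_2$, or $1\le q\le3$ and $m=m_3$. The kernel $H$ is bounded by $Cm^{q-1}$ and vanishes unless all its arguments lie in one of the $m$ cubes. That event has probability at most $(K/m)^{q-1}$. The second moment of the term is thus at most

$$n^{-q}\int H^2\,dG^{\otimes q}\le Cm^{q-1}/n^q .$$

Finally, $1/n$, $m_2/n^2$, $m_3/n^2$ and $m_3^2/n^3$ are all $O(r_n^2)$. ∎

**Theorem 3.** *Let $D$ be a single-integral divergence on $\mathcal P$ with continuous integrand $A$, and let $0<\beta<d/4$.*

*(a) If $D$ is not a Bregman divergence, there are $f_0,f_1\in\mathcal S$ and constants $K,L$ and $c>0$ such that $R_n(\mathcal H(\beta,K,L);f_0,f_1)\ge cr_n$ for all large $n$.*

*(b) If $\partial_s^jA$ exists and is continuous for $j\le4$, then $R_n(\mathcal H(\beta,K,L);f_0,f_1)=O(r_n)$ for all $K,L$ and all $f_0,f_1\in\mathcal P$.*

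*Proof.* (a) By Lemma 2, some $\phi(s)=A(s,t)-A(s,t')$ is not affine. After exchanging $t$ and $t'$ if necessary, $\phi$ lies strictly below its chord $\lambda$ at some point of an interval $[s_1,s_2]$. We use the parabola device from Schwarz's theorem on symmetric second derivatives. For small $\kappa>0$, the function

$$\phi(s)-\lambda(s)+\kappa(s-s_1)(s_2-s)$$

has a negative minimum on this interval, necessarily at an interior point $s_0$. Hence, for some $a$,

$$\phi(s)\ge\phi(s_0)+a(s-s_0)+\kappa(s-s_0)^2,\qquad s_1\le s\le s_2. \tag{10}$$

Let $\sigma$ be the reflection through the centre of $\mathcal X$, and let $Q$ be a small cube disjoint from $\sigma Q$. Let $f_0$ equal $t$ on $Q$, $t'$ on $\sigma Q$, and a normalizing constant elsewhere. Put $f_1=f_0\circ\sigma$. Then

$$\Delta(g)=\int_Q\phi(g)-\int_{\sigma Q}\phi(g).$$

Choose a positive $C^\infty$ density $g_0=g_0\circ\sigma$ that equals $s_0$ on $Q\cup\sigma Q$, and take $u$ from Lemma 3. By (10), $\Delta(g_0+u)\ge\kappa\int u^2\ge cr_n$ for large $n$. By symmetry, $\Delta(g_0+u\circ\sigma)\le-cr_n$. The two mixtures are within $1/2$ in total variation, so (3) gives the claim.

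(b) Multiply $A(s,f_0(x))-A(s,f_1(x))$ by a smooth cutoff in $s$ that equals one on $[1/K,K]$ and has compact support in $(0,\infty)$. After rescaling, Lemma 4 estimates $\Delta(g)$ with expected error $O(r_n)$. Select by the sign of the estimate. ∎

The candidates in Theorem 3(a) were chosen to be difficult. Our last theorem shows that the same gap occurs in a model fixed in advance.

Call $\{f_\theta:\theta\in\Theta\}$ *regular* if the following conditions hold. The set $\Theta\subset\mathbb R^p$ is compact and convex with nonempty interior. The density $f_\theta(x)$ is positive and $C^\infty$ on a neighbourhood of $\Theta\times\mathcal X$. The map $\theta\mapsto f_\theta$ is injective, and $\int\dot f_\theta\dot f_\theta^\top$ is nonsingular, where $\dot f_\theta=\nabla_\theta f_\theta$. Subscripts on $A$ denote partial derivatives.

**Theorem 4.** *Let $D$ be a single-integral divergence on $\mathcal P$ with $A\in C^\infty$ and $A_{tt}(t,t)>0$ for all $t$. Fix a regular model, and consider the condition*

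$$A_{sst}(s,f_\theta(x))\,\dot f_\theta(x)=0\qquad\text{for all }s>0,\ \theta\in\Theta,\ x\in\mathcal X. \tag{11}$$

*(a) Suppose (11) holds, and let $B''(t)=A_{tt}(t,t)$. Then $D(g,f_\theta)-D_B(g,f_\theta)$ does not depend on $\theta$, for every $g\in\mathcal P$.*

*(b) Suppose (11) fails. Then there are $\theta_0$ and $K$ with the following property. For $0<\beta<d/4$, all small $\eta>0$, and all sufficiently large $L$ (depending on $\beta$ and $\eta$), the minimizer $\theta(g)$ of $D(g,f_\theta)$ is unique on*

$$\mathcal G=\{g\in\mathcal H(\beta,K,L):\|g-f_{\theta_0}\|_1\le\eta\},$$

*and its minimax rate of estimation is $r_n$. That is, for some $c>0$ and all large $n$,*

$$\inf_{\hat\theta}\ \sup_{g\in\mathcal G}\ P_g\big(|\hat\theta-\theta(g)|\ge cr_n\big)\ge3/8,$$

*while some estimator has error $O_P(r_n)$ uniformly on $\mathcal G$.*

*Proof.* The normalization in the proof of Lemma 2 used only that $D$ is a divergence, and it leaves second derivatives unchanged. So assume $A\ge0$ and $A(t,t)=0$. Then $A_t(t,t)=0$, and differentiating this identity gives $A_{st}(t,t)=-A_{tt}(t,t)$. Write

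$$\dot D(g,\theta)=\int A_t(g,f_\theta)\dot f_\theta$$

for the gradient of $D(g,f_\theta)$ in $\theta$, and $\ddot D(g,\theta)$ for the Hessian.

(a) Suppose $\dot f_\theta(x)\ne0$ and put $t=f_\theta(x)$. By (11), $A_t(\cdot,t)$ is affine, so $A_t(s,t)=(t-s)B''(t)$. This is also the derivative in $t$ of the integrand of $D_B$. Thus $D$ and $D_B$ have the same gradient on the convex set $\Theta$.

(b) By continuity there are $s_0>0$, interior points $\theta_0$ and $x_0$, and a unit vector $e$ such that

$$A_{sst}(s_0,f_{\theta_0}(x_0))\,e^\top\dot f_{\theta_0}(x_0)>0. \tag{12}$$

Choose $K$ so that $s_0$ and the values of $f_{\theta_0}$ lie in $(1/K,K)$.

On $\mathcal P_K$, both $D(g,f_\theta)$ and $\ddot D(g,\theta)$ are Lipschitz in $g$ for the $L^1$ norm, uniformly in $\theta$. At $g=f_{\theta_0}$ the unique minimizer is $\theta_0$. The Hessian there is $\int A_{tt}(f_{\theta_0},f_{\theta_0})\dot f_{\theta_0}\dot f_{\theta_0}^\top$, which is positive definite. Hence there is a closed ball $\Theta_0\subset\Theta$ centred at $\theta_0$ such that, for small $\eta$ and all $g\in\mathcal P_K$ with $\|g-f_{\theta_0}\|_1\le\eta$,

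$$cI\le\ddot D(g,\theta)\le CI\qquad(\theta\in\Theta_0), \tag{13}$$

and all minimizers lie in the concentric ball of half the radius. So $\theta(g)$ is unique and $\dot D(g,\theta(g))=0$. Also $\theta(g)\to\theta_0$ as $\|g-f_{\theta_0}\|_1\to0$.

*Lower bound.* Modify $f_{\theta_0}$ near $x_0$ and renormalize elsewhere, to obtain a $C^\infty$ density $g_0$ with values in $(1/K,K)$ that equals $s_0$ near $x_0$. If the modification is made on a small enough set, then $\|g_0-f_{\theta_0}\|_1<\eta$, and (12) still holds with $\theta_1=\theta(g_0)$ in place of $\theta_0$.

There are then $\kappa>0$ and a cube $Q$ around $x_0$ on which $g_0=s_0$ and $A_{sst}(s,f_{\theta_1})\,e^\top\dot f_{\theta_1}\ge2\kappa$ for all $s$ near $s_0$. Take $u$ from Lemma 3. For large $L$ and $n$, both $g_0$ and $g_0+u$ belong to $\mathcal G$. Taylor's formula gives

$$e^\top\dot D(g_0+u,\theta_1)\ge\int A_{st}(g_0,f_{\theta_1})\,e^\top\dot f_{\theta_1}\,u+\kappa\int u^2\ge cr_n .$$

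By (13), $|\theta(g_0+u)-\theta_1|\ge2c'r_n$ for some $c'>0$.

An estimator errs by at least $c'r_n$ under $g_0$ on the event $|\hat\theta-\theta_1|\ge c'r_n$, and under every $g_0+u$ on its complement. By Lemma 3, the first probability and the average of the second sum to at least $3/4$. This proves the lower bound.

*Upper bound.* With a cutoff as in Theorem 3(b), Lemma 4 estimates $D(g,f_\theta)$, $\dot D(g,\theta)$ and $\ddot D(g,\theta)$ at any given $\theta$ with expected error $O(r_n)$, uniformly in $\theta$ and in $g\in\mathcal G$. Split the sample into $1+\lceil\log_2(p+2)\rceil$ parts of equal size.

Put $\rho=r_n^{1/(p+2)}$, and take a $\rho$-net of $\Theta_0$ with $O(\rho^{-p})$ points. Use the first part of the sample to estimate $D(g,f_\theta)$ on the net, and let $\theta^{(0)}$ minimize the estimates. The largest error on the net is $O_P(\rho^{-p}r_n)=O_P(\rho^2)$. By (13), $|\theta^{(0)}-\theta(g)|=O_P(\rho)$.

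With each remaining part, estimate $\dot D$ and $\ddot D$ at the current point $\theta^{(j)}$, take one Newton step, and project onto $\Theta_0$. If the estimated Hessian is singular, keep the current point. The true Hessian satisfies (13) and is uniformly Lipschitz in $\theta$. Hence the errors $\varepsilon_j=|\theta^{(j)}-\theta(g)|$ satisfy $\varepsilon_{j+1}=O_P(\varepsilon_j^2+r_n)$. It follows that $\varepsilon_j=O_P(\rho^{2^j}+r_n)$, and the last error is $O_P(r_n)$, uniformly on $\mathcal G$. ∎

We close with some consequences and limits of these results.

*Remark 3.* For a disparity $A(s,t)=t\phi(s/t)$, with $\phi\in C^\infty$, $\phi(1)=0$ and $\phi''>0$, we have $A_{sst}=-(z\phi''(z))'/t^2$ at $z=s/t$. So (11) holds in a regular model only if $z\phi''(z)$ is constant, that is, only for multiples of the Kullback–Leibler divergence. Theorem 4(b) therefore applies to the Hellinger and Pearson divergences in every regular model. When $d\ge9$, two bounded derivatives of $g$ do not suffice to estimate their minimizers uniformly at rate $n^{-1/2}$. This concerns misspecified densities, and does not conflict with efficiency at the model. By Lemma 4, the upper bounds in Theorems 3 and 4 become $n^{-1/2}$ at $\beta=d/4$, so this threshold is exact.

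*Remark 4.* The logarithmic density power divergence satisfies Theorem 2(ii), and is therefore smoothing-free. In the other direction, suppose $D$ depends on the two marginal laws and on a single cross integral $\int A(g,f)$, and is strictly monotone in that integral. In (7), $S$ and $S'$ have the same law, as do $T_0$ and $T_1$, and exchanging $S$ with $S'$ exchanges the two values of $D$. Lemma 1 thus again forces $A(s,t)-A(s,t')$ to be affine in $s$ if $D$ is smoothing-free. This rules out every cross term $\int g^af^{a'}$ with $a\notin\{0,1\}$ and $a'\ne0$, and in particular the Rényi divergences of finite positive order other than one.

*Remark 5.* Some condition on plateaus is needed for Theorem 2(iii). The divergence $\min\{1,\int(g-f)^2\}$ is continuous and smoothing-free, but for $g\equiv1$ and $K=3$ its chord criterion is identically one. Without the condition, the compactness argument in the proof still shows that a continuous density-based divergence is smoothing-free exactly when it satisfies the conclusion of Lemma 1.

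*Remark 6.* Working on a cube weakens the hypothesis of the necessity part of Theorem 1, while (6) identifies the integrand at all positive arguments. That part therefore also applies to single-integral divergences defined on larger classes of densities on $\mathbb R^d$. Theorem 2 and the upper bounds are proved only for densities bounded away from zero and infinity. Distances that use the geometry of the sample space, such as the Wasserstein distance, are not density-based in our sense and are not covered.

## References

Aiyer, S., Mansour, Y., Moran, S. and Shao, H. (2026). A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324.

Banerjee, A., Guo, X. and Wang, H. (2005). On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, **51**, 2664–2669.

Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, **85**, 549–559.

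Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Annals of Statistics*, **5**, 445–463.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, **50**, 381–393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics*, **23**, 11–29.

Bousquet, O., Kane, D. and Moran, S. (2019). The optimal approximation factor in density estimation. *Proceedings of Machine Learning Research*, **99**, 318–341.

Broniatowski, M., Toma, A. and Vajda, I. (2012). Decomposable pseudodistances and applications in statistical estimation. *Journal of Statistical Planning and Inference*, **142**, 2574–2585.

Chodrow, P. S. (2025). Equivalence of informations characterizes Bregman divergences. arXiv:2501.02104.

Gao, Z., Sun, Y. and Su, H. (2025). Statistical inference for generative model comparison. arXiv:2501.18897.

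Jana, S. and Basu, A. (2019). A characterization of all single-integral, non-kernel divergence estimators. *IEEE Transactions on Information Theory*, **65**, 7976–7984.

Jones, M. C., Hjort, N. L., Harris, I. R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. *Biometrika*, **88**, 865–873.

Kanamori, T. and Fujisawa, H. (2014). Affine invariant divergences associated with proper composite scoring rules and their applications. *Bernoulli*, **20**, 2278–2304.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, **24**, 485–507.

Kobayashi, M. (2025). A unified representation of density-power-based divergences reducible to M-estimation. arXiv:2501.16287.

Krishnamurthy, A., Kandasamy, K., Póczos, B. and Wasserman, L. (2014). Nonparametric estimation of Rényi divergence and friends. arXiv:1402.2966.

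Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *Annals of Statistics*, **22**, 1081–1114.

Park, B., Balakrishnan, S. and Wasserman, L. (2023). Robust universal inference for misspecified models. arXiv:2307.04034.

Ray, S., Pal, S., Kar, S. K. and Basu, A. (2021). Characterizing logarithmic Bregman functions. arXiv:2105.05963.

Ray, S., Pal, S., Kar, S. K. and Basu, A. (2023). Characterizing the functional density power divergence class. *IEEE Transactions on Information Theory*, **69**, 1141–1146.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, **66**, 783–801.

Tchetgen, E., Li, L., Robins, J. and van der Vaart, A. (2008). Minimax estimation of the integral of a power of a density. *Statistics & Probability Letters*, **78**, 3307–3311.
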